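# A Cubic Law for the Feedback Complexity of Active Reward Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In active reward learning, a reinforcement learning (RL) agent recovers a binary reward from a teacher whose answers are wrong with probability less than $\eta=1/2-\Delta$. Kong and Yang (2022) showed that $\tilde O(d^2/\Delta^2)$ queries per stage suffice when the teacher's response model has dimension $d$. This bound stays quadratic as $\eta\to0$, although $d$ queries suffice for a perfect teacher. We determine the complexity at every error rate. For linear response models it is $d+\eta^3d^2/\Delta^2$, up to a factor $O(\log(1/\eta))$ in the second term. A nearly linear number of queries therefore suffices up to error rate $d^{-1/3}$. The eluder dimension cannot explain this saving. The worst-case complexity of classes of eluder dimension $d$ is $\Theta(d)$ below $\eta=\sqrt{2/d}$ and $\Theta(\eta d^2/\Delta^2)$ above it, so it jumps by a factor of order $\sqrt d$. Our algorithms ask all their queries in one batch. Our lower bounds hold for adaptive algorithms, even in a known environment with one state.

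## 1 Introduction

Human feedback is often the most expensive part of specifying an RL task. Kong and Yang (2022) separate this cost from the cost of exploration. Their agent explores without rewards, asks a teacher whether a few of the visited state-action pairs are good or bad, and infers the rewards of all the others. They assume that the probability of the answer "good" belongs to a known class of dimension $d$, and that it differs from $1/2$ by more than $\Delta$. For horizon $H$, they obtain a bound of $\tilde O(Hd^2/\Delta^2)$ queries at every target accuracy.

This bound gives almost no credit for a reliable teacher. Reducing the error rate $\eta=1/2-\Delta$ from $1/4$ to $0$ improves it only by a factor of four. Accounting for the variance of the answers suggests a saving of one factor of $\eta$. We show that for linear models the true saving is three factors of $\eta$. Our contributions are as follows.

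1. **A cubic law.** For linear models, we give a polynomial-time, one-batch algorithm with $O(d+\eta^3d^2\log(1/\eta)/\Delta^2)$ queries on pools of any size. In the worst case, every adaptive algorithm needs $\Omega(d+\eta^3d^2/\Delta^2)$ queries.
2. **A discontinuity for general classes.** For eluder dimension $d$, we find the complexity up to constants on both sides of the threshold $\eta=\sqrt{2/d}$. Above the threshold, only one factor of $\eta$ can be saved.
3. **Consequences for RL.** The bounds carry over to episodic RL with a factor $H$, which is necessary.

The table gives the number of queries per stage, omitting logarithms.

| Error rate $\eta$ | $1/4$ | $d^{-1/4}$ | $d^{-1/3}$ | $1.42/\sqrt d$ | $1.41/\sqrt d$ |
|---|---|---|---|---|---|
| Kong and Yang (upper bound) | $d^2$ | $d^2$ | $d^2$ | $d^2$ | $d^2$ |
| Eluder dimension $d$ (tight) | $d^2$ | $d^{7/4}$ | $d^{5/3}$ | $d^{3/2}$ | $d$ |
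| Linear dimension $d$ (tight) | $d^2$ | $d^{5/4}$ | $d$ | $d$ | $d$ |

### 1.1 Related Work

**Active queries with function approximation.** Sekhari et al. (2023) bound the query complexity of selective sampling by the eluder dimension times a regression complexity, divided by the squared margin. They also give a lower bound in terms of a star number. Pacchiano et al. (2023) obtain a similar product for non-adaptive experiment planning. For linear classes, both upper bounds are quadratic in $d$. Ji et al. (2024) and Zhao and Jun (2026) study active preference queries. Jia et al. (2024) and Brukhim et al. (2025) study how noise variance affects bandit learning. To our knowledge, the dependence on $\eta$ proved here is new.

**Pure exploration in linear bandits.** Maiti et al. (2026) characterize fixed designs by a Gaussian width, and give adaptive lower bounds of order $d^2/\varepsilon^2$ for the ball and the cube. Their instances are not subject to our requirement that every response probability avoid $[\eta,1-\eta]$.

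**Misspecification and nearly orthogonal vectors.** Du et al. (2020) and Lattimore et al. (2020) hide a good action among nearly orthogonal features. Van Roy and Dong (2019) also discuss the resulting transition at misspecification of order $d^{-1/2}$. Our linear lower bound uses this geometry. Our model is well specified, however, so every query leaks information about the good action, and the main task is to bound that leakage. Li et al. (2022) give other separations between eluder dimension and rank.

**Geometric and statistical tools.** Our algorithm combines volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023), the coarse polytope approximation of Barvinok (2014), and tests between convex hypotheses (see Goldenshluger et al., 2015). We prove the versions we need. The transfer step in our linear lower bound adapts the truncation argument of channel resolvability (Han and Verdú, 1993).

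## 2 Preliminaries

### 2.1 Episodic MDPs with a Teacher

We consider an episodic Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$ and horizon $H$. At stage $h$, a query at $z\in\mathcal S\times\mathcal A$ returns an independent Bernoulli answer with mean $f_h^*(z)$. Points may be queried repeatedly. The reward is $r_h=r_{f_h^*}$, where $r_f=\mathbf 1\{f>1/2\}$, and it is never observed directly. We drop $h$ when the stage is fixed.

The learner knows a class $\mathcal F$ and a number $\eta\in(0,1/2)$, and we write $\Delta=1/2-\eta$. We use the two assumptions of Kong and Yang.

**Assumption 1 (Realizability).** $f^*\in\mathcal F$.

**Assumption 2 (Bounded Noise).** $f^*$ takes values in $[0,\eta)\cup(1-\eta,1]$.

We call a function *admissible* if it satisfies both assumptions. Given a finite pool $\mathcal Z$, the learner queries points of $\mathcal Z$ and must output $r_{f^*}$ correctly on all of $\mathcal Z$. An algorithm is *one-batch* if it chooses all queries before seeing any answer.

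**Additional Notations.** For a sequence of points $X$, we write $f|_X$ for the vector of values and $\|f\|_X$ for its Euclidean norm. Repeated points count as separate coordinates. Let $I_0=[0,\eta]$ and $I_1=[1-\eta,1]$. A *box* is a product of such intervals. Logarithms are natural, and $c,C$ denote positive absolute constants.

### 2.2 Response Models

The *linear model* consists of the functions $f_w=(1+\langle\phi(\cdot),w\rangle)/2$, with $w\in\mathbb R^d$ and a known feature map $\phi$. We impose no norm bounds.

**Definition 1 (Eluder Dimension; Russo and Van Roy, 2013).** A point $z$ is *$\varepsilon$-independent* of $X$ if some $f,g\in\mathcal F$ satisfy $\|f-g\|_X\le\varepsilon<|f(z)-g(z)|$. The dimension $\dim_E(\mathcal F,\varepsilon)$ is the greatest length of a sequence in which, for some common $\varepsilon'\ge\varepsilon$, each point is $\varepsilon'$-independent of those before it.

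Kong and Yang state their bound with a limiting version of this quantity, which vanishes for finite classes. We use the finite-scale version that appears in their proof.

**Definition 2 (Feedback Complexity).** $Q_{\rm lin}(d,\eta)$ is the least query budget with which, for every $d$-dimensional linear model and every pool, some algorithm succeeds with probability at least $2/3$ for every admissible $f^*$. We define $Q_{\rm elu}(d,\eta)$ in the same way over all classes with $\dim_E(\mathcal F,2\Delta)\le d$.

## 3 Technical Overview

### 3.1 Why the Exponent Is Three

The noise assumption helps in two ways. First, each answer has variance at most $\eta$. With $N$ queries spread over a good design, we can determine the label of any one pool point with error probability $\exp(-cN/(\eta d))$.

Second, a label determines the response probability to within $\eta$. Every pool has a *witness set* of size about $\exp(\eta^2d\log(1/\eta))$, such that a linear function bounded by $\eta$ on this set is bounded by $1/4$ on the pool. It is therefore enough to decode the labels of the witnesses, which we can do without querying them. A union bound over the witnesses gives
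$$N\approx\eta d\cdot\eta^2d\log(1/\eta).$$

### 3.2 Hard Instances

A *needle family* consists of admissible functions $f_1,\dots,f_n$ on $[n]$ such that $r_{f_i}$ equals $1$ only at $i$. It is *$N$-hard* if every adaptive algorithm with at most $N$ queries identifies a uniformly random $i$ with probability at most $1/4$. All our lower bounds come from such families.

At constant $\Delta$, a query reveals about $1/(\eta d)$ nats in both of our main constructions. They differ in how many needles they can hold. The linear construction has $\log n\asymp\eta^2d$. A class of eluder dimension $d$ can have $\log n\asymp d$ as soon as $\eta^2d$ exceeds $2$ by a constant.

## 4 Pool-Based Reward Learning with Linear Responses

### 4.1 Algorithm

Let $W=\{\langle\phi(\cdot),w\rangle:w\in\mathbb R^d\}$, viewed as a space of functions on $\mathcal Z$. Let $W_k$ be the span of $\{g^k:g\in W\}$. A *spanner* for a $D$-dimensional function space is a sequence $X$ of $2D$ pool points such that $g(z)^2\le2\|g\|_X^2$ for all $g$ in the space and all $z\in\mathcal Z$.

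> **Algorithm 1: Witness Decoding** (for $\eta\le1/20$, with $m$ repetitions)
>
> 1. Set $k=\lceil400\eta^2d\rceil$. Compute spanners $X$ for $W$ and $T$ for $W_k$.
> 2. Query each entry of $X$ exactly $m$ times. Let $\bar y$ be the vector of empirical means, and let $b(x)$ be the majority answer at $x$. Set $B=\prod_{x\in X}I_{b(x)}$.
> 3. For each $z\in T$, form the polytopes
> $$K_j(z)=\{f_w|_X:\ f_w|_X\in B,\ f_w(z)\in I_j\},\qquad j\in\{0,1\}.$$
> If one is empty, let $\ell(z)$ be the other index. Otherwise fix a closest pair $p_0\in K_0(z)$, $p_1\in K_1(z)$, and let $\ell(z)$ be the index of the point nearer to $\bar y$.
> 4. Find $\hat w$ with $f_{\hat w}(z)\in I_{\ell(z)}$ for all $z\in T$, taking $\hat w=0$ if there is none. Return $r_{f_{\hat w}}$.

For $\eta>1/20$, we query the same design $X$ and threshold the least-squares fit. Algorithm 1 needs linear algebra on $|\mathcal Z|\times|\mathcal Z|$ matrices, at most $|\mathcal Z|$ convex quadratic programs, and one linear program. Its running time is polynomial in the size of the input and the number of queries.

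### 4.2 Theoretical Guarantee

**Theorem 1.** *For all sufficiently large $d$ and all $\eta\in(0,1/2)$,*
$$c\left(d+\frac{\eta^3d^2}{\Delta^2}\right)\le Q_{\rm lin}(d,\eta)\le C\left(d+\frac{\eta^3d^2\log(1/\eta)}{\Delta^2}\right).$$
*The upper bound is attained in one batch. For any fixed $b$, failure probability $d^{-b}$ changes only the constant $C$. A general failure probability $\delta$ costs $O(d\log(1/\delta)/\Delta^2)$ additional queries.*

**Proof Sketch.** The upper bound follows Section 3.1. For the lower bound, we draw $\exp(c\eta^2d)$ Gaussian vectors and use them as both parameters and features. Under a continuous Gaussian prior, the posterior stays strongly log-concave, so even an adaptive query reveals little. That prior violates Assumption 2, whereas the finite sample satisfies it. We transfer the bound to the sample by uniform convergence over all possible transcripts. Uniformity is needed because the learner knows the sample.

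**Remark 1.** For $\eta\le1/20$, taking $T=\mathcal Z$ in the same proof gives $O(d\log d+\eta d\log|\mathcal Z|)$ queries. The large pools in our lower bound are thus necessary. Theorem 1 shows that the cost stops growing once $\log|\mathcal Z|$ reaches about $\eta^2d$.

## 5 Pool-Based Reward Learning with General Responses

### 5.1 Algorithm

We build a sequence $X$ by appending pool points that are $2\Delta$-independent of it, until none remains. We query each point of $X$ equally often. Above the threshold, we return the labels of an admissible function within distance $\Delta$ of the empirical means. Below the threshold, we list the labelings that agree with the majority answers on $X$, and choose among them by pairwise tests.

### 5.2 Theoretical Guarantee

**Theorem 2.** *Fix $\tau\in(0,1)$. For all $d\ge d_0(\tau)$ and all $\eta\in(0,1/2)$,*
$$Q_{\rm elu}(d,\eta)=\begin{cases}\Theta(d),&\eta^2d\le2-\tau,\\[2pt] \Theta_\tau(\eta d^2/\Delta^2),&\eta^2d\ge2+\tau.\end{cases}$$
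*The upper bounds are attained in one batch, with the dependence on the failure probability stated in Theorem 1. The lower bounds hold for classes with $\dim_E(\mathcal F,0)\le d$ and $\log|\mathcal F|\le d$.*

**Proof Sketch.** The majority answers confine $f^*|_X$ to a box of radius at most $\eta\sqrt d/2$. Functions with different pool labels are more than $1-2\eta$ apart on $X$. Below the threshold, they form obtuse angles at the center of the box, so only $O(1/\tau)$ labelings survive. Above it, a random perturbation of the identity matrix has exponentially many rows and eluder dimension at most $d$.

## 6 RL with Active Reward Learning

Let $L$ and $U$ be the lower and upper bounds of Theorem 1, or of Theorem 2, under the hypotheses of that theorem.

**Theorem 3.**

*(a) In every MDP with $S$ states and $A$ actions, an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ using $\tilde O(H^4SA/\varepsilon^2+H^3S^2A/\varepsilon)$ reward-free episodes and one batch of*
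$$O\big(HU+Hd\log(H/\delta)/\Delta^2\big)$$
*queries. The second term can be dropped if $H/\delta\le d^{O(1)}$.*

*(b) For some response class of the given type and a known one-state MDP, finding an $H/4$-optimal policy with probability at least $2/3$ requires $\Omega(HL)$ queries.*

**Remark 2.** When $\eta$ is bounded away from zero, part (b) shows that the query bound of Kong and Yang is optimal up to logarithms. For linear responses with $\eta\le d^{-1/3}$, part (a) improves it by a factor of $d$.

## 7 Conclusions and Discussions

A reliable teacher saves three factors of $\eta$ in linear models. In general classes it saves only one, until the error rate falls to $\sqrt{2/d}$. At $\eta=d^{-1/3}$, the two complexities differ by about $d^{2/3}$. We have assumed that $\eta$ is known, and we have not optimized constants.

We leave the factor $\log(1/\eta)$ in Theorem 1 open. Removing it for one-batch algorithms would imply a bound of Gilbert–Varshamov order for nearly balanced linear codes (Appendix D). The same logarithm separates the random construction of perturbed identity matrices from the rank bound of Alon (2009).

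---

**Road map for the appendices.** Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D gives the connection to codes. Throughout, we use the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

## A Proof of Theorem 1

### A.1 Designs and Witnesses

**Lemma 1.** *Every $D$-dimensional space of functions on $\mathcal Z$ has a spanner. Given a basis, one can be found in $\mathrm{poly}(|\mathcal Z|)$ arithmetic operations.*

*Proof.* A basis gives features $\psi(z)$ that span $\mathbb R^D$. Take a sequence $X$ of $2D$ points for which $\Lambda=\sum_{x\in X}\psi(x)\psi(x)^\top$ is invertible, and put $s(z)=\psi(z)^\top\Lambda^{-1}\psi(z)$. Since $\sum_{x\in X}s(x)=D$, some $x\in X$ has $s(x)\le1/2$. If a pool point has $s(z)>2$, replacing $x$ by $z$ multiplies $\det\Lambda$ by
$$(1-s(x))(1+s(z))+\big(\psi(x)^\top\Lambda^{-1}\psi(z)\big)^2\ge3/2.$$
The swaps therefore end with $s\le2$ on the pool. Cauchy–Schwarz then gives $g(z)^2\le2\|g\|_X^2$.

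For the running time, start with two copies of the $D$ points chosen by pivoted Gram–Schmidt. In the resulting coordinates, the $j$th coordinate of every feature is bounded by the $j$th pivot. The determinant of any $D$ features is thus at most $D!$ times that of the chosen ones, in absolute value. By Cauchy–Binet, $\det\Lambda$ can grow by a factor of at most $4^D(D!)^2$. Hence there are $O(D\log(2D))$ swaps. ∎

A basis for $W_k$ can be computed because $W_k$ is the column space of the matrix $(\langle\phi(z),\phi(z')\rangle^k)_{z,z'}$. The next lemma is a version of Barvinok's theorem.

**Lemma 2.** *For $\eta\le1/20$, the witness set in Algorithm 1 satisfies $2|T|\le(4\eta)^{-2k}$. If $g\in W$ and $|g|\le\eta$ on $T$, then $|g|\le1/4$ on $\mathcal Z$.*

*Proof.* We have $\dim W_k\le\binom{d+k-1}{k}\le(e(1+d/k))^k$. The choices of $k$ and $\eta$ give $1+d/k\le1/(200\eta^2)$. Since $4e/200<1/16$,
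$$2|T|=4\dim W_k\le(4\eta)^{-2k}.$$
The spanner inequality for $g^k$ now gives $g(z)^{2k}\le2|T|\eta^{2k}\le4^{-2k}$. ∎

### A.2 Concentration and Testing

In this subsection, $X$ has $t$ entries, each is queried $m$ times, and $\bar y$ is the vector of empirical means. Each answer has variance at most $\eta$.

**Lemma 3.**

*(i) If $\eta\le1/8$, all majority answers are correct with probability at least $1-t\eta^{m/6}$.*

*(ii) If $m\ge32(\eta t+\log(1/\delta))/\Delta^2$, then $\|\bar y-f^*|_X\|\le\Delta/2$ with probability at least $1-\delta$.*

*Proof.* (i) At one entry, at least half of the answers are wrong with probability at most $2^m\eta^{m/2}\le\eta^{m/6}$.

(ii) The norm has expectation at most $\sqrt{t\eta/m}\le\Delta/4$. It is a convex, $m^{-1/2}$-Lipschitz function of independent variables in $[0,1]$. Such a function exceeds its mean by $x$ with probability at most $e^{-mx^2/2}$ (Boucheron et al., 2013, Theorem 6.10). Take $x=\Delta/4$. ∎

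**Lemma 4.** *Let $K_0,K_1$ be fixed nonempty compact convex subsets of one box, at distance at least $\gamma>0$. Let $p_0,p_1$ be a closest pair. If $f^*|_X\in K_j$, then $\bar y$ is strictly nearer to $p_j$ than to $p_{1-j}$, except with probability at most $\exp(-m\gamma^2/(10\eta))$.*

*Proof.* Take $j=0$ and put $v=p_1-p_0$. Both points lie in the same box, so $\|v\|_\infty\le\eta$. Since $p_0$ is the projection of $p_1$ onto $K_0$, we have $\langle v,f^*|_X-p_0\rangle\le0$. An error therefore requires
$$\langle v,\bar y-f^*|_X\rangle\ge\|v\|^2/2.$$
The left side is a sum of independent centered terms bounded by $\eta/m$, with total variance at most $\eta\|v\|^2/m$. Bernstein's inequality bounds the probability by
$$\exp\left(-\frac{\|v\|^4/8}{\eta\|v\|^2/m+\eta\|v\|^2/(6m)}\right)=\exp\left(-\frac{3m\|v\|^2}{28\eta}\right).\qquad∎$$

### A.3 The Upper Bound

Suppose $\eta\le1/20$, and take
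$$m=\left\lceil\frac{6\log(4d/\delta)}{\log(1/\eta)}+25\eta\left(2k\log\frac1\eta+\log\frac1\delta\right)\right\rceil.$$
By Lemma 3(i), the box $B$ is the true one except with probability $\delta/2$.

Consider the tests of Step 3 formed with the true box. Their polytopes do not depend on the answers, and the polytope with the correct index contains $f^*|_X$. If both polytopes are nonempty, the spanner inequality shows that their squared distance is at least $(1-2\eta)^2/2\ge2/5$. By Lemmas 2 and 4, the probability that any of these tests errs is at most $|T|e^{-m/(25\eta)}\le\delta/2$.

Outside these two events, $\ell=r_{f^*}$ on $T$. Step 4 is then feasible, and every solution satisfies $|f_{\hat w}-f^*|\le\eta$ on $T$. Lemma 2 gives $|f_{\hat w}-f^*|\le1/4<\Delta$ on $\mathcal Z$, so every label is correct.

Since $\eta\log(1/\eta)\le1$, the number of queries is at most
$$2dm=O\left(d+\eta^3d^2\log\frac1\eta+\frac{d\log(d/\delta)}{\log(1/\eta)}\right).$$
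The ratio $\log d/\log(1/\eta)$ is at most $4$ if $\eta\le d^{-1/4}$, and is $O(\eta^3d)$ otherwise. This proves the upper-bound claims for $\eta\le1/20$.

For $\eta>1/20$, take $m$ as in Lemma 3(ii). The least-squares fit $\hat f$ projects $\bar y$ onto an affine space containing $f^*|_X$. With probability at least $1-\delta$, we thus have $\|\hat f-f^*\|_X\le\Delta/2$, and so $|\hat f-f^*|<\Delta$ on the pool. This uses $O((d^2+d\log(1/\delta))/\Delta^2)$ queries, as required. ∎

### A.4 The Lower Bound

The indicators of single points of $[d]$ form a linear needle family, with $\phi(j)=e_j$ and $w_i=2e_i-\mathbf 1$. An algorithm with $N$ queries succeeds with probability at most $(N+1)/d$. For $d\ge8$, this family is therefore $\lfloor d/8\rfloor$-hard. This proves the term $d$, and hence the whole lower bound when $\eta<d^{-1/3}$.

For $\eta\ge d^{-1/3}$ and large $d$, it remains to apply the next lemma with the largest permitted $k$.

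**Lemma 5.** *Let $d$ be sufficiently large, $D=d-1$ and $\rho=\eta/8$. Suppose $5000\log d\le k\le D\rho^2/80$. There is a $d$-dimensional linear needle family of size $n=\lceil e^{4k}\rceil$ that is $N$-hard for*
$$N=\left\lfloor\frac{\eta Dk}{3000\Delta^2}\right\rfloor.$$

We use three published facts.

- **(F1)** If a probability density on $\mathbb R^D$ is $e^{-D\|u\|^2/2}$ times a log-concave function, then $\mathrm{Var}\langle u,v\rangle\le1/D$ for every unit vector $v$ (Brascamp and Lieb, 1976).
- **(F2)** A set family with $p$ real parameters, defined by a fixed Boolean combination of $s$ polynomial inequalities of degree at most $q$, has VC dimension at most $2p\log_2(8eqs)$ (Goldberg and Jerrum, 1995).
- **(F3)** For a family of VC dimension $V$, the empirical measure $\mu_n$ of $n$ independent draws from $\mu$ satisfies $\mathbb E\sup_E|\mu_n(E)-\mu(E)|\le C\sqrt{V/n}$ (Vershynin, 2018, Theorem 8.3.23).

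*Proof.* **Step 1: the family.** Let $\mu$ be $\mathcal N(0,I_D/D)$ conditioned on $\|u\|\le2$, an event of probability at least $3/4$. The Gaussian and chi-square tail bounds give, for every unit vector $v$,
$$\mu\big(|\langle u,v\rangle|>\rho\big)\le3e^{-10k},\qquad\mu\big(|\|u\|-1|>\rho\big)\le3e^{-10k}.\tag{1}$$
Set
$$a=\eta(1-\Delta),\qquad G=1-2a=2\Delta(1+\eta)\le3\Delta,\qquad p(u,v)=a+G\langle u,v\rangle.$$
Since $G\rho\le3\eta\Delta/8$, we have
$$\begin{aligned}|\langle u,v\rangle|\le\rho&\ \Longrightarrow\ p(u,v)\in[\eta/4,\eta),\\ |\langle u,v\rangle-1|\le\rho&\ \Longrightarrow\ 1-p(u,v)\in[\eta/4,\eta).\end{aligned}\tag{2}$$

Draw $u_1,\dots,u_n$ independently from $\mu$, and let $f_i(j)=p(u_i,u_j/\|u_j\|)$. These functions are linear, with $\phi(j)=(1,u_j/\|u_j\|)$ and $w_i=(2a-1,2Gu_i)$. By (1) and (2), they form a needle family except with probability $3n^2e^{-10k}\le12e^{-2k}$.

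**Step 2: an easier game.** A vector $u$ with $\|u\|\le2$ is hidden. In each of $N$ rounds, the player names any unit vector $v$. If $p(u,v)\notin[\eta/4,3/4]$, the game stops and the player wins. Otherwise the player sees a Bernoulli answer with mean $p(u,v)$. After $N$ answers, the player names a final unit vector $v$ and wins if $\langle u,v\rangle>1/2$.

An algorithm for the needle family gives a strategy that wins at least as often when $u$ is drawn from the empirical measure $\mu_n$. It suffices to show that every deterministic strategy loses with probability at least $3/4$ under $\mu_n$. We distinguish two cases.

- *Case A: $\Delta\ge d^{-3}$.* Here $N\le d^8$.
- *Case B: $\Delta<d^{-3}$.* Here $|p(u,v)-1/2|\le7.5\Delta<1/4$, so the game never stops early.

**Step 3: the game under $\mu$.** Fix a deterministic strategy, draw $u\sim\mu$, and let $\Pi$ be the transcript. We expand $I(u;\Pi)$ by the chain rule, revealing in each round first whether the game stops and then the answer.

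The stopping indicators contribute at most the entropy of the stopping time. This is at most $\log(d^8+1)$ in Case A, and it is zero in Case B.

Now condition on the past and on the game not stopping in the current round. The likelihood is a product of indicators of slabs and of affine functions that are positive on those slabs. It is log-concave, so (F1) applies to the posterior. The posterior mean $\bar p$ of $p(u,v)$ lies in $[\eta/4,3/4]$. The answer therefore contributes at most
$$\frac{\mathrm{Var}\,p(u,v)}{\bar p(1-\bar p)}\le\frac{16G^2}{\eta D}\le\frac{144\Delta^2}{\eta D}.$$
Summing over the rounds gives $I(u;\Pi)+1\le0.048k+10\log d\le k/20$.

Let $\iota=\log(\mathbb P(\Pi\mid u)/\mathbb P(\Pi))$. Since $\mathbb P(\iota<-x)\le e^{-x}$, the negative part of $\iota$ has mean at most $1$. Markov's inequality applied to the positive part gives $\mathbb P(\iota>k)\le1/20$.

By (2), a win implies $|\langle u,v\rangle|>\rho$ for the last vector $v$ named, which is a function of $\Pi$. On $\{\iota\le k\}$, the joint law of $(u,\Pi)$ is at most $e^k$ times the product of its marginals. So (1) gives $\mathbb P(\text{win},\ \iota\le k)\le3e^{-9k}$.

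For $y\in\{0,1\}^N$, let $L_y(u)$ be the probability, given $u$, of receiving the answers $y$ without stopping. Let $v_y$ be the final vector after these answers, and put
$$q_y=\int L_y\,d\mu,\qquad R_y(u)=L_y(u)\,\mathbf 1\{\langle u,v_y\rangle\le1/2\}.$$
Then $\sum_yq_y\le1$, and the losing probability under any prior $\nu$ is $\sum_y\int R_y\,d\nu$. We have shown that
$$\sum_y\int\min\{R_y,e^kq_y\}\,d\mu\ \ge\ \mathbb P(\text{lose},\ \iota\le k)\ \ge\ 0.9.\tag{3}$$

**Step 4: the likelihoods have small VC dimension.** We construct functions $\tilde R_y$ with $e^{-4/d}R_y\le\tilde R_y\le R_y$ on the ball $\|u\|\le2$. Their superlevel sets will lie in one family $\mathcal C$ of VC dimension at most $d^{10}$, which depends on neither the strategy nor the sample.

In Case A, take $\tilde R_y=R_y$. For $s>0$, the set $\{R_y>s\}$ is defined by $2N+2$ polynomial inequalities of degree at most $3N$. Its parameters are the $N+1$ named vectors, the $N$ answers and $s$, which make $(N+1)d$ real numbers. Fact (F2) gives the bound.

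In Case B, $L_y(u)=2^{-N}\prod_t(1+\xi_t(u))$, where each $\xi_t$ is affine and $|\xi_t|\le15\Delta$ on the ball. For $|\xi|\le1/2$ we have $|\log(1+\xi)-\xi+\xi^2/2|\le|\xi|^3$. Hence some quadratic polynomial $P_y$ satisfies
$$|\log L_y-P_y|\le N(15\Delta)^3\le2/d.$$
Take $\tilde R_y=e^{P_y-2/d}\,\mathbf 1\{\langle u,v_y\rangle\le1/2\}$. Its superlevel sets are given by one quadratic and one linear inequality. By (F2), such sets have VC dimension $O(d^2)$.

**Step 5: transfer to the sample.** By (F3), Markov's inequality and Step 1, we can fix a sample that forms a needle family and satisfies
$$\sup_{E\in\mathcal C}|\mu_n(E)-\mu(E)|\le Cd^5e^{-2k}.$$
For any measure $\nu$, we have $\int\min\{\tilde R_y,e^kq_y\}\,d\nu=\int_0^{e^kq_y}\nu(\tilde R_y>s)\,ds$. Together with (3), this shows that every strategy loses under $\mu_n$ with probability at least
$$\sum_y\int\min\{\tilde R_y,e^kq_y\}\,d\mu_n\ \ge\ 0.9e^{-4/d}-Cd^5e^{-k}\sum_yq_y\ \ge\ \frac34.\qquad∎$$

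## B Proof of Theorem 2

### B.1 The Upper Bounds

The sequence $X$ of Section 5.1 has at most $d$ points. Admissible functions with different labels at a pool point differ there by more than $2\Delta$. Since $X$ cannot be extended, admissible $f$ and $g$ satisfy
$$r_f|_{\mathcal Z}\ne r_g|_{\mathcal Z}\ \Longrightarrow\ \|f-g\|_X>2\Delta.\tag{4}$$

**Above the threshold.** Take $m=\lceil32(\eta d+\log(1/\delta))/\Delta^2\rceil$. By Lemma 3(ii), with probability at least $1-\delta$, the vector $f^*|_X$ is within $\Delta$ of $\bar y$. By (4), every admissible function within $\Delta$ of $\bar y$ then has the correct labels. The cost is at most $dm$. Since $\eta d\ge\sqrt d\ge\log d$, this has the claimed form.

**Below the threshold.** Take $m=\lceil18\log(2d/\delta)/\log d\rceil$. For large $d$ we have $\eta\le d^{-1/3}$, so Lemma 3(i) gives the true box except with probability $\delta/2$.

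Move the origin to the center of the true box. For each pool labeling $r$, let $A_r$ be the set of vectors $f|_X$ in this box with $f$ admissible and $r_f|_{\mathcal Z}=r$. Every such vector has squared norm at most $\eta^2d/4\le1/2-\tau/4$. For $p\in A_r$ and $q\in A_{r'}$ with $r\ne r'$, (4) gives
$$\langle p,q\rangle\le\frac12-\frac\tau4-2\Delta^2\le-\frac\tau4+2\eta\le-\frac\tau8.\tag{5}$$
Suppose that $J$ of these sets are nonempty. As in the Plotkin bound, the squared norm of a sum of one vector from each gives $0\le J/2-J(J-1)\tau/8$. Hence $J-1\le4/\tau$.

Inequality (5) extends to the closed convex hulls of the sets. Since $\|p-q\|^2\ge-4\langle p,q\rangle$, the hulls have pairwise squared distance at least $\tau/2$. Apply the test of Lemma 4 to each pair of hulls, and return the labeling that wins all its tests. For large $d$, the true labeling loses some test with probability at most
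$$(4/\tau)\,e^{-m\tau/(20\eta)}\le d^{1-m}\le\delta/2.$$
The cost is $dm=O(d+d\log(1/\delta)/\log d)$. ∎

### B.2 A Large Class of Small Eluder Dimension

**Lemma 6.** *Fix $\lambda\in(2,3]$, and put $\alpha=(1/2-1/\lambda)/3$ and $\beta=\alpha^3/2$. For large $d$, let $\kappa=\sqrt{\lambda/d}$ and $n=\lfloor e^{\beta d}\rfloor$. There is an $n\times n$ matrix $M$, with diagonal entries $1$ and other entries in $\{0,\kappa\}$, whose rows form a class with $\dim_E(\cdot,0)<d$.*

*Proof.* Choose the off-diagonal entries independently and uniformly, and let $k=\lfloor\alpha d\rfloor$.

Suppose that each of $z_1,\dots,z_d$ is $\varepsilon$-independent of its predecessors, with $z_t$ witnessed by the rows $i_t\ne j_t$. Then $\varepsilon<1$ and the $z_t$ are distinct. Regard the last $2k$ pairs $\{i_t,j_t\}$ as the edges of a multigraph on $[n]$. This multigraph contains a forest with $k$ edges:

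- If $\varepsilon\ge\kappa$, then $z_t\in\{i_t,j_t\}$. The edges cover at least $2k$ vertices, so a spanning forest has at least $k$ edges.
- If $\varepsilon<\kappa$, the rows $i_t,j_t$ agree exactly at $z_1,\dots,z_{t-1}$ and differ at $z_t$. If edge $t$ were the earliest edge of a cycle, the other edges would force agreement at $z_t$. So there is no cycle.

The forest has at most $2k$ vertices. Among $z_1,\dots,z_{d-2k}$, choose a set of $\ell=d-4k$ columns that avoids them. The two rows of each forest edge differ in at most
$$\kappa^{-2}=d/\lambda\le\ell/2-\alpha d$$
of these columns.

Now fix any forest with $k$ edges and any $\ell$ columns avoiding its vertices. The $k\ell$ indicators of disagreement are independent fair bits. By Hoeffding's inequality, their sum is at most $k\ell/2-k\alpha d$ with probability at most $e^{-2k\alpha^2d}\le e^{-\alpha^3d^2}$. There are at most $n^{2k+\ell}\le e^{\alpha^3d^2/2}$ choices of the forest and the columns. So with positive probability, no such sequence exists at any scale $\varepsilon\ge0$. ∎

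### B.3 The Lower Bounds

The single-point indicators in Appendix A.4 have eluder dimension at most $d$ at every scale, since their domain has $d$ points. They give the bound $\Omega(d)$.

Now suppose $\eta^2d\ge2+\tau$. Apply Lemma 6 with $\lambda=2+\tau/2$, so that $\kappa<\eta$. Define
$$a=\eta-\Delta(\eta+\kappa),\qquad G=1-2a=2\Delta(1+\eta+\kappa)\le4\Delta,\qquad f_i(j)=a+GM_{ij}.$$
Then $0<a<\eta$, so $f_i(i)=1-a>1-\eta$. The inequality $a+G\kappa<\eta$ is equivalent to $\kappa(1+2\kappa)<\eta(1-2\kappa)$. It holds for large $d$, because $\eta/\kappa\ge\sqrt{(2+\tau)/\lambda}>1$. The $f_i$ thus form a needle family. Rescaling preserves $\dim_E(\cdot,0)$, and $\log n\le d$.

Let $p_0=a+G\kappa/2$. Then $p_0\in[\eta/2,\eta]$, so $p_0(1-p_0)\ge\eta/4$. It follows that
$$\mathrm{kl}(f_i(j),p_0)\le\frac{48\Delta^2}{\eta d}\quad(j\ne i),\qquad\mathrm{kl}(f_i(i),p_0)\le\frac{64\Delta^2}{\eta}.$$

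Fix an algorithm with $N=\lfloor\beta\eta d^2/(400\Delta^2)\rfloor$ queries, and put $R=\lceil\eta/\Delta^2\rceil$. Let $E_i$ be the event that it outputs $i$ or queries $i$ at least $R$ times. We compare two laws for its transcript:

- Under $\mathbb P_0$, all answers have mean $p_0$.
- Under $\tilde{\mathbb P}_i$, the answers follow $f_i$, except that the $R$th and later answers at $i$ have mean $p_0$.

The modification of $f_i$ acts only after $E_i$ has occurred. Hence $\tilde{\mathbb P}_i(E_i)$ is at least the success probability under $f_i$. The chain rule and a count of the queries give
$$\mathrm{KL}(\tilde{\mathbb P}_i\,\|\,\mathbb P_0)\le0.12\beta d+64,\qquad\sum_i\mathbb P_0(E_i)\le N/R+1\le d^2+1.$$
Let $\bar p=n^{-1}\sum_i\tilde{\mathbb P}_i(E_i)$. By data processing and convexity,
$$\bar p\log\frac{n}{d^2+1}-\log2\le0.12\beta d+64.$$
Since $\log n=\beta d-o(1)$, we get $\bar p\le1/4$ for large $d$. The family is therefore $N$-hard. ∎

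## C Proof of Theorem 3

**(a)** The tabular case of Theorem 2 of Kong and Yang (2022) states that their Algorithms 2 and 3 return an $\varepsilon$-optimal policy with probability at least $1-\delta$ after
$$O\big(H^4SA\iota/\varepsilon^2+H^3S^2A\iota^2/\varepsilon\big)$$
episodes, where $\iota=\log(HSA/(\varepsilon\delta))$. Their reward subroutine labels all visited pairs correctly, except with total probability $\delta/2$.

Their planner gives each unvisited pair a bonus of $H$ and clips its value at $H-h+1$. Its output therefore depends on the learned rewards only at visited pairs. Replace their subroutine by ours, with failure probability $\delta/(2H)$ at each stage. The two procedures agree whenever both subroutines are correct, so the new one fails with probability at most $2\delta$. Rescaling $\delta$ and applying Theorem 1 or 2 gives the claim.

**(b)** Appendices A and B give an $N_0$-hard needle family with $N_0=\Omega(L)$. Use its $n$ points as the actions of a one-state MDP. Let $f_h^*=f_{i_h}$, with $i_1,\dots,i_H$ independent and uniform. The optimal value is $H$, and exploration reveals nothing.

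Consider an algorithm with at most $N$ queries, of which $N_h$ concern stage $h$. Let $a_h$ be the action taken by its output policy at that stage. Simulating the other stages, and stopping before query $N_0+1$ at stage $h$, gives an algorithm for one needle. Hence
$$\mathbb P(a_h=i_h)\le\frac14+\mathbb P(N_h>N_0).$$
Since $\sum_hN_h\le N$, the expected value of the policy is at most $H/4+N/N_0$. An algorithm that is $H/4$-optimal with probability $2/3$ has expected value at least $H/2$. Therefore $N\ge HN_0/4$. ∎

## D The Remaining Logarithm

Consider a binary linear code of length $D$ and size $n$ whose generator matrix has distinct nonzero columns. Suppose that all nonzero codewords have weight between $(1-\rho)D/2$ and $(1+\rho)D/2$, where $D^{-1/3}\le\rho\le1/160$. Write the codewords as $u_i\in\{\pm D^{-1/2}\}^D$, and set $\eta=8\rho$. By (2), the functions $f_i(j)=p(u_i,u_j)$ form a linear needle family in dimension $D+1$.

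The coordinates of a uniform codeword are centered and pairwise independent. Hence $n^{-1}\sum_i\langle u_i,v\rangle^2=1/D$ for every unit vector $v$. Each query of a one-batch algorithm thus reveals at most $G^2/(Da(1-a))\le4/(\eta D)$ nats. By Fano's inequality, an algorithm with $N$ queries and success probability $2/3$ satisfies
$$\tfrac23\log n\le\frac{4N}{\eta D}+\log2.$$
A one-batch bound of $O(d+\eta^3d^2)$ would therefore give $\log n=O(\rho^2D)$ for all such codes. The best bound we know is $O(\rho^2D\log(1/\rho))$; see Alon (2009).
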